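\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\hel}{\operatorname{Hel}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}

\title{The Price of Black-Box Planning in Reinforcement Learning\\ with Non-Markovian Rewards}
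\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study episodic reinforcement learning with an arbitrary non-Markovian reward, which the learner optimizes by calling an approximate planner on transition kernels of its choice. We show that the minimax regret of such a reduction, measured against the planner's guarantee, is $\widetilde\Theta(O^{5/4}A^{3/4}\sqrt K)$. Here $O$ is the number of observations, $A$ the number of actions and $K$ the number of episodes, and returns lie in $[0,1]$. The upper bound holds for every $K$, is polylogarithmic in the horizon, and uses $\widetilde O(OA)$ planner calls. It improves on the $K^{2/3}$ regret implied by the reduction of \citet{lin}. The lower bound holds once the horizon and $K$ exceed fixed polynomials. It applies to every learner that makes polynomially many calls and works for every sequence of valid answers, even when the planner's error is inverse-polynomially small. Unlimited computation gives regret $\widetilde O(O\sqrt{AK})$, so black-box planning has a polynomial statistical cost. Our algorithm obtains optimism by discarding its data about $\sqrt{OA}$ times, and its analysis rests on a second-order simulation lemma for non-Markovian rewards.
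\end{abstract}

\section{Introduction}
Many tasks are scored on the whole trajectory. An inspection robot, for instance, may be paid for the area it covers, or for satisfying a long list of ordering constraints. A reward machine \citep{icarte,dohmen} makes such a score Markovian by tracking a finite memory. When the machine is small, a learner can run optimistic value iteration on its product with the environment \citep{bourel,lin}.

For coverage, or for a conjunction of many tasks, the machine is exponentially large. What one can hope to have instead is an approximation algorithm designed for the reward at hand, which takes a transition kernel and returns a good policy. \citet{lin} showed that any such planner is enough for learning. They explore without rewards and then plan in the empirical model. This takes about $O^5A^3H^2/\epsilon^2$ episodes to reach accuracy $\epsilon$, and so gives regret of order $K^{2/3}$.

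Their result leaves open how much is lost by treating the planner as a black box. The standard routes to low regret are not available. A planner for one reward need not accept that reward plus a bonus. The most optimistic plausible kernel depends on an unknown direction in each of the $OA$ rows. Posterior sampling can have linear regret when the planner is approximate \citep{wangchen}.

In this paper we determine the loss up to logarithmic factors. We give an algorithm, \texttt{Replay-and-Plan}, with regret $\widetilde O(O^{5/4}A^{3/4}\sqrt K)$ for every reward and every approximate planner (Theorem~\ref{thm:upper}). This is $(OA)^{1/4}$ times the regret of an inefficient optimistic learner. We then prove that the extra factor is necessary for any efficient reduction that relies only on the approximation guarantee of the answers it receives (Theorem~\ref{thm:lower}). Both bounds come from one fact. A sum of $OA$ independent estimation errors has typical size $\sqrt{OA}$, so a planner that influences which $\sqrt{OA}$ rows get re-estimated can decide the sign of the sum.

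\section{Related Work}
\paragraph{Non-Markovian rewards}
The regret algorithms of \citet{bourel} and \citet{lin} plan on the product state space. \citet{chatterji} obtain $\sqrt K$ regret for trajectory-level rewards by optimizing an objective that includes bonuses. \citet{prajapat} and \citet{desanti} develop approximate planners for submodular and more general trajectory rewards. Our starting point is the planner-based reduction of \citet[Section 5]{lin}.

\paragraph{Learning with approximation oracles}
Regret against an approximation guarantee is a standard criterion \citep{kkl}. With semi-bandit feedback, a monotone objective lets the learner shift every estimate in a known optimistic direction before calling the oracle \citep{chen,agnz}. Near-optimal rates for monotone stochastic optimization are given by \citet{hu} and \citet{zhuo}, and \citet{harada} study that model without monotonicity. We therefore do not claim that a $\sqrt K$ rate from an oracle is new in itself. Our contribution is the optimal dependence on the size of the MDP, for arbitrary rewards. \citet{golowich} prove a different oracle separation, between exploration and regression in block MDPs.

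\paragraph{Techniques}
Optimism with constant probability underlies analyses of Thompson sampling \citep{abeille}, and \citet{cassel} obtain it from independent batches of data. \citet{hamidi} show that bias from adaptive sampling can defeat Thompson sampling. Our exploration stage combines the $1/n$ weights of \citet{menard} with the soft truncation of \citet{zhang}. Lemma~\ref{lem:sim}(a) is a truncated form of the known subadditivity of squared Hellinger distance \citep{jayram,foster}. Our lower bound hides a spike behind a ball, as in oracle lower bounds for diameters \citep{brieden}. It also uses the density-restoring partition that \citet{gpw} developed for communication complexity.

\section{Problem Formulation}
\paragraph{Decision processes with non-Markovian rewards}
The environment has observations $\cO$, actions $\cA$, horizon $H$ and a fixed initial observation. Its kernel $p$ is unknown and does not depend on the step. We write $x=(o,a)$ for a pair, $p_x=p(\cdot|o,a)$ for its row, and $X=OA$ for the number of pairs. An episode produces a trajectory $\eta=(x_1,\dots,x_H,o_{H+1})$ and a return $r=F(\eta,\omega)\in[0,1]$, and the learner observes both. Here $\omega$ is a seed drawn afresh in each episode from a law that does not depend on the kernel. The reward $F$ is arbitrary.

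A policy selects actions from the history and from whatever part of the seed is visible. This covers randomized policies, as well as probabilistic reward machines with observed or hidden state. Under a policy $\pi$ and a kernel $q$, let $\P_q^\pi$ be the law of $(\eta,\omega)$ and $J(\pi,q)$ the expected return. Let $J^*(q)=\max_\pi J(\pi,q)$, and let $\pi^*$ be optimal for $p$.

\begin{definition}\label{def:planner}
Let $\gamma\in(0,1]$ and $\alpha\ge0$. A $(\gamma,\alpha)$-planner for $F$ answers each submitted kernel $q$ with a policy $\pi$ such that
\[J(\pi,q)\ge\gamma J^*(q)-\alpha.\]
The choice among valid answers is arbitrary and may depend on the past.
\end{definition}
The guarantee with $\gamma=1$ is the one used by \citet{lin}. As in their algorithm, the planner is called with the true reward only. Allowing any valid answer is the convention of the statistical query model \citep{kearns}, and it includes solvers that are warm-started from earlier calls. The learner calls the planner between episodes, plays $\pi_k$ in episode $k$, and incurs
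\[\Regret(K)=\sum_{k=1}^K\big(v^*-J(\pi_k,p)\big),\qquad v^*=\gamma J^*(p)-\alpha .\]
For an exact planner this is the usual regret. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

\section{Learning Algorithms and Results}
Given a failure probability $\rho\in(0,1)$, set
\[\iota=4\ln(4XHK/\rho),\qquad\beta=2O\iota,\qquad R=\lceil100\sqrt X\iota^{3/2}\rceil,\qquad\epsilon=X^{3/4}\iota^3\sqrt{O/K}.\]
Algorithm~\ref{alg} keeps a dataset $\cD$ and a list $\Psi$ of policies. To \emph{replay} a policy is to run it for one episode and add the transitions to $\cD$. To \emph{record} a policy is to do the same and also append the policy to $\Psi$.

Let $\nu_i(x)$ be the number of visits to $x$ in the $i$th recorded episode. The \emph{sample size} of $x$ and its \emph{weight} are
\begin{equation}\label{eq:profile}
N(x)=\max\Big\{n\in\{1,4,16,\dots\}:\ \sum_i\min\{1,\nu_i(x)/n\}\ge9\iota\Big\},\qquad w(x)=\frac{\beta}{\max\{1,N(x)\}},
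\end{equation}
with $\max\emptyset=0$. The truncation ensures that replaying $\Psi$ is very likely to produce $N(x)$ samples again. The model $\widehat p_x$ is the empirical law of the first $N(x)$ successors of $x$ in $\cD$. It is uniform if $N(x)=0$ or if there are too few successors. The \emph{uncertainty} of a trajectory and of a policy are
\[u_w(\eta)=\min\Big\{1,\sum_{h=1}^Hw(x_h)\Big\},\qquad U_w(\pi,q)=\E^\pi_q\,u_w(\eta).\]
We also use $\widetilde U_w(\pi,q)=1-\E_q^\pi\prod_h(1-\min\{1,w(x_h)\})$. It satisfies $U_w/2\le\widetilde U_w\le U_w$, and backward induction finds a Markov policy that maximizes it over all policies.

\begin{algorithm}[t]
\caption{\texttt{Replay-and-Plan} (halts as soon as $K$ episodes have been played)}\label{alg}
\begin{algorithmic}[1]
\State $\cD\gets\emptyset$, $\Psi\gets\emptyset$, $v\gets0$, $\bar\pi\gets$ any policy
\While{$\max_\pi\widetilde U_w(\pi,\widehat p)>\epsilon$}\Comment{exploration stage, or trial $0$}
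  \State record a maximizer
\EndWhile
\For{phase $\ell=1,\dots,\lceil\log_2(1/\epsilon)\rceil$}
  \For{each of $R$ trials}
    \State $\cD\gets\emptyset$; replay every entry of $\Psi$ once, in order
    \Repeat
      \State $\pi\gets\texttt{planner}(\widehat p)$, $m\gets0$, $u\gets0$\Comment{a \emph{run} starts}
      \Repeat
        \State record $\pi$, obtaining a trajectory $\eta$
        \State $m\gets m+1$, $u\gets u+u_w(\eta)$, with $w$ as at the start of the run
        \State $\bar r\gets$ mean return of this run, $c\gets\sqrt{(u+\iota)/m}$
        \State \textbf{if} $\bar r-c>v$ \textbf{then} $v\gets\bar r-c$, $\bar\pi\gets\pi$
      \Until{$\bar r+7c\le v+2^{-\ell}$ or $N$ has changed}
    \Until{$\bar r+7c\le v+2^{-\ell}$}
  \EndFor
\EndFor
\State play $\bar\pi$ in all remaining episodes
\end{algorithmic}
\end{algorithm}

The algorithm has three stages. (i) It explores until every policy has uncertainty of order $\epsilon$. This takes $\widetilde O(O^2A/\epsilon)$ episodes and determines values only to accuracy $\sqrt\epsilon$. (ii) It performs a sequence of \emph{trials}. Each trial replaces the data by fresh samples and then follows the planner until its proposal stops looking better than the incumbent $\bar\pi$. (iii) It commits to the incumbent.

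The first stage can be short because its only purpose is to make the value of $\pi^*$ nearly linear in the kernel. The next lemma makes this precise. Write $\hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and $qW=\sum_{o'}q(o')W(o')$.

\begin{lemma}[Second-order simulation lemma]\label{lem:sim}
Fix a policy $\pi$, a kernel $p$ and weights $w\ge0$, and let $U=U_w(\pi,p)$. There are numbers $\mu(x)\ge0$ with $\sum_x\mu(x)w(x)\le U$, vanishing where $w(x)>1$, and functions $W_x:\cO\to[0,\mu(x)]$, with the following property. If a kernel $q$ satisfies $\hel^2(p_x,q_x)\le w(x)$ for all $x$, then
\begin{itemize}
\item[(a)] $|J(\pi,q)-J(\pi,p)|\le\sqrt{18U}$ and $U_w(\pi,q)\le28U$;
\item[(b)] $J(\pi,q)\ge J(\pi,p)+\sum_x(q_x-p_x)W_x-18U$.
\end{itemize}
\end{lemma}

Apply part (b) to $\pi^*$ and $q=\widehat p$. At the start of a trial the linear term is a sum of independent centered variables, so with constant probability it exceeds its standard deviation. During the trial some rows are re-estimated, and the planner influences which ones. This can destroy the optimism, but only if the sum of the rowwise standard deviations falls by a fraction of about $1/\sqrt X$. Sample sizes never decrease, so that happens in $\widetilde O(\sqrt X)$ trials at most. Hence some trial in each phase ends with a model that is optimistic up to $C\epsilon$. Replaying costs $\widetilde O(R\,O^2A/\epsilon)$, and balancing this against $K\epsilon$ gives our first result.

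\begin{theorem}[Regret bound for \texttt{Replay-and-Plan}]\label{thm:upper}
For every kernel, every reward with values in $[0,1]$, every $(\gamma,\alpha)$-planner and every $K$, Algorithm~\ref{alg} makes at most $102\,OA\,\iota^{5/2}$ planner calls, and with probability at least $1-\rho$,
\[\Regret(K)\le\sum_{k=1}^K\big(v^*-J(\pi_k,p)\big)_+\le C\,O^{5/4}A^{3/4}\sqrt K\,\iota^3 .\]
\end{theorem}
The bound has no lower-order term and does not depend on the memory needed to compute $F$. The algorithm sees $F$ only through realized returns and does not need $\gamma$ or $\alpha$. Apart from calling the planner and executing its policies, it runs in time polynomial in $O,A,H,K$.

For comparison, the usual optimistic argument gives the following.
\begin{proposition}\label{prop:opt}
A learner that knows $F$ and has unlimited computation can ensure $\sum_k(J^*(p)-J(\pi_k,p))\le108\,O\sqrt{AK\iota^3}$ with probability at least $1-\rho$.
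\end{proposition}

\section{Limits of Black-Box Planning}
We now show that the gap between Theorem~\ref{thm:upper} and Proposition~\ref{prop:opt} cannot be closed. The learner may be randomized, may submit arbitrary kernels, and may inspect the returned policies. It may also evaluate $F$ on trajectories of its choice, so it can simulate policies in any model.

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $C$ for which the following holds. Let $O\ge2$, $A\ge3$, $M\ge2$ and $b:=\alpha+(1-\gamma)/4\in(0,1/8]$. Suppose that
\[OA\ge C\ln^2M,\qquad H\ge C\,O^8A^3b^{-2}\ln^2M,\qquad H^2\le K\le M.\]
For every learner that makes at most $M$ planner calls and $M$ evaluations of $F$, there are a kernel, a deterministic reward and a $(\gamma,\alpha)$-planner such that
\[\E\,\Regret(K)\ge\frac{O^{5/4}A^{3/4}\sqrt K}{C\ln^2M}.\]
The planner is deterministic and sees only the sequence of kernels submitted to it.
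\end{theorem}
The conditions can be met with $H$, $K$ and $M$ polynomial in $OA$ whenever $OA$ is large and $b$ is at least inverse-polynomial. Theorem~\ref{thm:upper} with $\rho=1/K$ then matches the bound up to logarithms. The slack $b$ affects only the required horizon and number of episodes. A $(1-1/e)$-approximation and a planner with a tiny additive error thus lead to the same rate.

\subsection{The instance}
The kernel deviates from the uniform kernel by $\delta g$, where $g$ is a hidden sign vector of dimension $d\approx O^2A$. Up to a common scale and offset, the approximation guarantee at a kernel with deviation $\theta$ requires a value of $\ip g\theta$. A public family of policies achieves $L\|\theta\|_2$, where $L$ is logarithmic. The planner can answer from this family unless the query is noticeably correlated with $g$. At the true kernel, however, the family achieves only $L\delta\sqrt d$, while the benchmark is $\delta d$.

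\subsection{The planner}
When a query is correlated with $g$, the planner reveals just enough rows of $g$ to account for the correlation, and the remaining rows still look random. We show that each nat of information in the learner's data forces it to reveal only about $\sqrt{OA}$ rows. A rewarded episode carries about $\delta^2d$ nats. The learner therefore loses $\widetilde\Omega(\delta d)$ per episode for as long as $K\delta^2d\lesssim\sqrt{OA}$. Taking the largest such $\delta$ gives the theorem. Appendix~\ref{app:lower} has the proof.

\section{Conclusion}
An approximate planner for any non-Markovian reward can be turned into a learner with regret $\widetilde O(O^{5/4}A^{3/4}\sqrt K)$, and no efficient reduction does better using the approximation guarantee alone. Our hard planner is inexact and remembers earlier calls. We have not determined the optimal rate when the planner is promised to be exact, or to be a fixed function of its input. Theorem~\ref{thm:upper} covers both cases, and Theorem~\ref{thm:lower} shows that any improvement must use the additional promise.

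\appendix
\section{Table of Notation}
\begin{center}
\begin{tabular}{cl}
\toprule
\textbf{Symbol}&\textbf{Meaning}\\\midrule
$X$, $v^*$& number of pairs $OA$; benchmark $\gamma J^*(p)-\alpha$\\
$N(x)$, $w(x)$& sample size and weight, defined in \eqref{eq:profile}\\
$N_t$& sample sizes at the end of trial $t-1$, with trials numbered across phases\\
$\pi^{(i)}$, $\nu_i(x)$& policy and visit counts of the $i$th recorded episode\\
$u_i$, $U_i$& its uncertainty under the weights at its start, and the conditional mean of $u_i$\\
$w_0$& weights at the end of the exploration stage\\
$\mu$, $W_x$& given by Lemma~\ref{lem:sim} for $(\pi^*,p,w_0)$\\
$\sigma_x^2$& variance of $W_x$ under $p_x$\\
$B$, $\epsilon_0$& $80XO\iota^3$ and $56\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
Symbols introduced in Appendices~\ref{app:sim} and~\ref{app:lower} are local to them.

\section{High Probability Events}
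A \emph{level} is a power of $4$ in $[1,KH]$. Each $N(x)$ is nondecreasing and is either $0$ or a level, so it takes at most $\iota$ values.

We generate transitions as follows. When trial $t$ starts, draw for each $x$ an independent i.i.d.\ sequence from $p_x$. The $j$th visit to $x$ in the trial moves to the $j$th entry of that sequence. This leaves the law of the interaction unchanged. Let $\widehat p^{\,t}_{x,n}$ be the empirical law of the first $n$ entries. For $t\ge1$ define
\[e^t_x(n)=(\widehat p^{\,t}_{x,n}-p_x)W_x,\qquad E_t=\sum_xe_x^t(N_t(x)),\qquad\Phi_t=\sum_x\frac{\sigma_x}{\sqrt{N_t(x)}}.\]
Sums of this kind range over the pairs with $\mu(x)>0$. These pairs have $w_0(x)\le1$, hence $N_t(x)\ge1$. Trial $t$ is \emph{lucky} if
\[E_t\ge\Phi_t/\sqrt X-60\,U_{w_0}(\pi^*,p).\]

For a pair $x$ and a level $n$, let $Y_i=\min\{1,\nu_i(x)/n\}$, and let $y_i$ be the mean of this quantity under $\pi^{(i)}$. Trial $t$ executes $\pi^{(1)},\pi^{(2)},\dots$ once each, first as replays and then as recorded episodes. Let $Y_i^t$ be the analogue of $Y_i$ for these executions.

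Let $\cE$ be the event that the following hold wherever the quantities are defined.
\begin{itemize}
\item[(E1)] For all $t,x$ and levels $n$: $\hel^2(p_x,\widehat p^{\,t}_{x,n})\le\beta/n$.
\item[(E2)] For all $t\ge1$, $x$ and levels $n$: $|e_x^t(n)|\le\sigma_x\sqrt{2\iota/n}+\mu(x)\iota/n$.
\item[(E3)] For all $t,x,j$ and levels $n$: $\sum_{i\le j}Y_i\le2\sum_{i\le j}y_i+\iota$ and $\sum_{i\le j}y_i\le2\sum_{i\le j}Y_i^t+2\iota$.
\item[(E4)] For all $j$: $\sum_{i\le j}U_i\le2\sum_{i\le j}u_i+2\iota$. After every episode of every run: $|\bar r-J(\pi,p)|\le c$ and $mU_w(\pi,p)\le2u+2\iota$.
\item[(E5)] Every completed phase contains at least $R/20-\iota$ lucky trials.
\end{itemize}

\begin{lemma}\label{lem:event}
The event $\cE$ has probability at least $1-\rho$.
\end{lemma}
\begin{proof}
Both $W$ and $N_t$ are determined before the sequences of trial $t\ge1$ are drawn. For fixed $(t,x,n)$, Lemma~\ref{lem:standard}(i) shows that (E1) fails with probability at most $(n+1)^Oe^{-\beta}\le e^{-\iota}$. Lemmas~\ref{lem:standard}(ii) and~\ref{lem:mart} give $2e^{-\iota}$ each for (E2) and (E3). For (E4), use Lemma~\ref{lem:mart} for the uncertainties, and Hoeffding's inequality for each of at most $K$ runs and each $m\le K$.

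For (E5), condition on everything before trial $t$ and write $U=U_{w_0}(\pi^*,p)$. Then $E_t$ is a sum of independent centered variables, one per sample. A sample of $x$ contributes a term bounded by $\mu(x)/N_t(x)\le\mu(x)w_0(x)\le U$. By Cauchy--Schwarz, the variance of $E_t$ satisfies
\[s^2=\sum_x\sigma_x^2/N_t(x)\ge\Phi_t^2/X.\]
If $s>20U$, Lemma~\ref{lem:standard}(iii) gives $\P(E_t\ge s)\ge0.15-0.05$. If $s\le20U$, Chebyshev's inequality gives $E_t\ge-2s\ge s-60U$ with probability at least $3/4$. Each trial is therefore lucky with conditional probability at least $1/10$, and Lemma~\ref{lem:mart} applies to each phase.

At most $K+1$ trials start, so the failure probabilities sum to at most $15K^2HXe^{-\iota}\le\rho$.
\end{proof}

\section{Proof of the Regret Bounds}
\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}
Work under $\P_p^\pi$, and let $\mathcal F_h$ be generated by $\omega,x_1,\dots,x_h$. Define
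\[I_h=\ind\Big\{\sum_{j\le h}w(x_j)\le1\Big\},\qquad\mu(x)=\E\sum_hI_h\ind\{x_h=x\},\]
\[W_x(o')=\frac{\E\big[r\sum_hI_h\ind\{x_h=x,\ o_{h+1}=o'\}\big]}{p_x(o')},\]
with $W_x(o')=0$ if $p_x(o')=0$. The indicator $I_h$ is $\mathcal F_h$-measurable, and $\sum_hI_hw(x_h)\le u_w(\eta)$. This gives the stated properties of $\mu$ and $W$.

Let $s_h=\sqrt{q_{x_h}(o_{h+1})/p_{x_h}(o_{h+1})}-1$ and $d_h=\hel^2(p_{x_h},q_{x_h})\le w(x_h)$. Then $\E[s_h|\mathcal F_h]=-d_h/2$ and $\E[s_h^2|\mathcal F_h]\le d_h$. Put
\[S=\sum_hI_hs_h,\qquad V=\sum_hI_hs_h^2,\qquad S'=\sum_hI_h(s_h+d_h/2),\qquad Z=\prod_h(1+s_h).\]
We have $\E S\ge-U/2$, $\E V\le U$ and $S'\ge S$. Since $S'$ is a sum of martingale differences, $\E S'^2\le U$.

Let $\cB$ be the event that $I_H=0$ or that $I_hs_h<-1/2$ for some $h$. Then $\P(\cB)\le U+4\E V\le5U$. By Cauchy--Schwarz, $Y=\ind_\cB(1+|S'|)$ has $\E Y\le(5+\sqrt5)U\le7.5U$. We claim that, pointwise,
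\begin{equation}\label{eq:pointwise}
Z\ge1+S-V-Y.
\end{equation}
On $\cB$ the right side is at most $0$. Off $\cB$, the inequality $\ln(1+s)\ge s-s^2$ for $s\ge-1/2$ gives $Z\ge e^{S-V}\ge1+S-V$.

The seed and the policy contribute the same factors to $\P_p^\pi$ and $\P_q^\pi$. Hence $Z^2$ is the density of the absolutely continuous part of $\P_q^\pi$ with respect to $\P_p^\pi$. By \eqref{eq:pointwise},
\[\hel^2(\P_p^\pi,\P_q^\pi)=2(1-\E Z)\le18U.\]
Total variation is at most $\hel$, which gives the first claim of (a). The triangle inequality in $L^2$ gives $\sqrt{U_w(\pi,q)}\le\sqrt U+\sqrt{18U}$, which gives the second.

For (b), \eqref{eq:pointwise} yields $Z^2\ge2Z-1\ge1+(2S+V)-3V-2Y$. As $0\le r\le1$,
\[J(\pi,q)\ge\E[rZ^2]\ge J(\pi,p)+\E[r(2S+V)]-18U.\]
Finally, $2s_h+s_h^2=q_{x_h}(o_{h+1})/p_{x_h}(o_{h+1})-1$, so $\E[r(2S+V)]=\sum_x(q_x-p_x)W_x$.\qed

\subsection{The exploration stage}
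\begin{lemma}\label{lem:model}
Under $\cE$, every model used by the algorithm has at least $N(x)$ samples of each $x$ available, and satisfies $\hel^2(p_x,\widehat p_x)\le w(x)$.
\end{lemma}
\begin{proof}
If $N(x)=0$, then $w(x)=\beta\ge2$ and there is nothing to prove. Otherwise take $n=N(x)$. Whenever a model is used in trial $t$, that trial has executed every entry of $\Psi$. By \eqref{eq:profile} and (E3),
\[9\iota\le\sum_iY_i\le4\sum_iY_i^t+5\iota.\]
Thus $\sum_iY_i^t\ge1$, so the trial has visited $x$ at least $n$ times. Now apply (E1).
\end{proof}

\begin{lemma}\label{lem:potential}
The recorded episodes always satisfy $\sum_iu_i\le B$.
\end{lemma}
\begin{proof}
With $N$ taken at the start of recorded episode $i$, we have $u_i\le\beta\sum_x\min\{1,\nu_i(x)/\max\{1,N(x)\}\}$. Fix $x$ and a value $n$ of $N(x)$, and let $n'=\max\{1,4n\}$. By \eqref{eq:profile}, the episodes that start with $N(x)=n$ have $\sum_i\min\{1,\nu_i(x)/n'\}\le9\iota+1\le10\iota$. Their terms for $x$ therefore contribute at most $40\beta\iota$. Sum over $X$ pairs and at most $\iota$ values of $n$.
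\end{proof}

\begin{lemma}\label{lem:explore}
Under $\cE$, the exploration stage lasts at most $56(B+\iota)/\epsilon$ episodes. If it is completed, then $U_{w_0}(\pi^*,p)\le\epsilon_0$.
\end{lemma}
\begin{proof}
Each policy played in this stage has $U_w(\pi,\widehat p)>\epsilon$, so $U_i\ge\epsilon/28$ by Lemmas~\ref{lem:sim}(a) and~\ref{lem:model}. The bound on the length follows from (E4) and Lemma~\ref{lem:potential}. At completion $U_{w_0}(\pi^*,\widehat p)\le2\epsilon$. Apply Lemma~\ref{lem:sim}(a) with the two kernels exchanged.
\end{proof}

\subsection{Optimism from fresh data}
\begin{lemma}\label{lem:optimism}
Under $\cE$, every completed phase contains a trial whose last submitted model $\widehat p$ satisfies $J(\pi^*,\widehat p)\ge J^*(p)-79\epsilon_0$.
\end{lemma}
\begin{proof}
Call a completed trial $t$ \emph{calm} if $\Phi_t-\Phi_{t+1}\le\Phi_t/(6\sqrt{X\iota})$. The sequence $\Phi_t$ is nonincreasing and lies between $\sum_x\sigma_x/\sqrt{KH}$ and $\sum_x\sigma_x$. So at most
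\[6\sqrt{X\iota}\,\ln\sqrt{KH}\le3\sqrt X\iota^{3/2}\]
trials are not calm. (If every $\sigma_x$ is $0$, all trials are calm.) By (E5), the phase has at least $4\sqrt X\iota^{3/2}$ lucky trials. Fix a trial $t$ in the phase that is both lucky and calm.

Its last model uses sample sizes $N$ with $N_t\le N\le N_{t+1}$. If $N(x)\ne N_t(x)$, then $N_{t+1}(x)\ge4N_t(x)$. Therefore
\[\sum_{x:N(x)\ne N_t(x)}\frac{\sigma_x}{\sqrt{N_t(x)}}\le2(\Phi_t-\Phi_{t+1}).\]
By Lemma~\ref{lem:explore}, we also have $\sum_x\mu(x)\iota/N_t(x)\le(\iota/\beta)\sum_x\mu(x)w_0(x)\le\epsilon_0/2$. Apply (E2) to the old and the new estimate of each changed row. This gives
\[\sum_xe_x^t(N(x))\ge E_t-4\sqrt{2\iota}\,(\Phi_t-\Phi_{t+1})-\epsilon_0\ge E_t-\Phi_t/\sqrt X-\epsilon_0\ge-61\epsilon_0.\]
The second inequality uses that the trial is calm, and the third that it is lucky. Lemma~\ref{lem:model} gives $\hel^2(p_x,\widehat p_x)\le w(x)\le w_0(x)$, so Lemma~\ref{lem:sim}(b) completes the proof.
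\end{proof}

\begin{lemma}\label{lem:incumbent}
Under $\cE$, we have $J(\bar\pi,p)\ge v$ at all times, and $v\ge v^*-2^{-\ell}-79\epsilon_0$ once phase $\ell$ is completed.
\end{lemma}
\begin{proof}
The first claim follows from (E4). For the second, consider the end of the last run of the trial given by Lemma~\ref{lem:optimism}. Lemma~\ref{lem:sim}(a), (E4) and the stopping rule give
\[J(\pi,\widehat p)\le J(\pi,p)+\sqrt{18U_w(\pi,p)}\le\bar r+7c\le v+2^{-\ell}.\]
Definition~\ref{def:planner} gives $J(\pi,\widehat p)\ge\gamma J(\pi^*,\widehat p)-\alpha\ge v^*-79\epsilon_0$. Since $v$ never decreases, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
There are at most $\iota$ phases. Every run either changes $N$ or is the last run of its trial. The number of planner calls is therefore at most $X\iota+R\iota\le102X\iota^{5/2}$.

The claimed regret bound equals $CK\epsilon$, so we may assume $\epsilon\le1/2$. Work under $\cE$, and call $(v^*-J(\pi,p))_+\le1$ the \emph{cost} of an episode played with $\pi$. In phase $\ell$ we have $2^{-\ell}\ge\epsilon/2$, and hence $v^*-v\le C2^{-\ell}$. This follows from Lemma~\ref{lem:incumbent} if $\ell\ge2$, and from $v\ge0$ if $\ell=1$.

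Consider a run in phase $\ell$ with $m+1\ge2$ episodes, and take all variables after its $m$th episode. The run continued, so $\bar r+7c>v+2^{-\ell}$. Since $v\ge\bar r-c$, this implies $2^{-\ell}<8c$. Since $J(\pi,p)\ge\bar r-c$, it also implies
\[v^*-J(\pi,p)\le v^*-v+8c\le Cc.\]
The first $m$ episodes thus cost at most $Cmc=C(u+\iota)/c\le C(u+\iota)/\epsilon$. The last episode of any run costs at most $1$. Summing over runs and using Lemmas~\ref{lem:potential} and~\ref{lem:explore}, all recorded episodes together cost at most
\[C\,\frac{B+X\iota^{7/2}}\epsilon\le\frac{CXO\iota^{7/2}}\epsilon.\]
Each of them is replayed at most $R\iota$ times, at the same cost. By Lemma~\ref{lem:incumbent}, each episode of the final stage costs at most $C\epsilon$. The total is at most
\[\frac{CX^{3/2}O\iota^6}\epsilon+CK\epsilon\le CK\epsilon.\]
Lemma~\ref{lem:event} gives the stated probability.\qed

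\subsection{Proof of Proposition~\ref{prop:opt}}
Record every episode in a single trial. In episode $k$, choose $(\pi_k,q)$ to maximize $J(\pi,q)$ subject to $\hel^2(q_x,\widehat p_x)\le w(x)$ for all $x$. The proofs of (E1), (E3), the first part of (E4), and Lemmas~\ref{lem:model} and~\ref{lem:potential} do not depend on how policies are chosen. So with probability at least $1-\rho$, the kernel $p$ is always feasible and $\hel^2(p_x,q_x)\le4w(x)$. As $U_{4w}\le4U_w$, Lemma~\ref{lem:sim}(a) bounds the regret by
\[\sum_k\sqrt{72U_k}\le12\sqrt{K(B+\iota)}\le108\,O\sqrt{AK\iota^3}.\]
\qed

\section{Proof of the Lower Bound}\label{app:lower}
\subsection{The kernel and the reward}
Actions $0$ and $1$ are \emph{idle}. The $n=O(A-2)$ pairs with any other action are \emph{sources}. Let $m=\lfloor O/2\rfloor$ and $d=nm$. A vector in $\mathbb R^d$ is viewed as $n$ blocks of length $m$, one per source. Set
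\[L=\lceil100\ln M\rceil,\quad\kappa=M^{-3},\quad s=\frac1{16L^2},\quad\zeta=\frac b{8d},\quad k_0=\Big\lceil\frac{8LO^2}{\zeta^2}\Big\rceil,\quad\delta^2=\frac1{10\sqrt n\,OK}.\]
If the constant in Theorem~\ref{thm:lower} is large enough, then $L\ge100$, $d\ge n\ge400L^2$, $O^2A\le M$, $\kappa\le b/16$ and $\delta\le1/H\le\zeta/4$.

Let $\phi:\cO\to\mathbb R^m$ map $2m$ observations to the signed standard basis vectors, and the remaining observation, if any, to $0$. For $g\in\{\pm1\}^d$, the kernel $p$ has uniform rows for idle actions, and
\[p_x(o')=\frac{1+\delta\ip{g_x}{\phi(o')}}O\qquad\text{for each source }x.\]
For any kernel $q$, define $\theta(q)\in\mathbb R^d$ and $\dev(q)$ by
\[\theta_x(q)=\frac O2\sum_{o'}q_x(o')\phi(o'),\qquad\dev(q)=\max_{x,o'}|Oq_x(o')-1|,\]
where the maximum includes the idle pairs. Thus $\theta(p)=\delta g$ and $\dev(p)=\delta$. Call $q$ \emph{near} if $\dev(q)\le\zeta$, and \emph{far} otherwise. A near kernel has $\|\theta(q)\|_1\le b/8$.

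The routine $\texttt{Sample}(\mathcal Y,k)$ goes through the pairs of $\mathcal Y$ in a fixed order, $k$ times each. For each pair, it plays action $0$ until that pair's observation appears, then plays its action and logs the successor. The routine occupies exactly $OAk(2OL+1)$ steps, padded with action $0$. It \emph{times out} if it has not finished by then. Its output is the vector $\theta$ of the logged empirical rows, with zero blocks outside $\mathcal Y$. After a time-out the output is $0$.

Let $\mathcal V$ consist of $0$ and a $1$-net of the unit sphere of $\mathbb R^d$ with at most $3^d$ points. Every $\theta$ then has some $\xi\in\mathcal V$ with $\ip\xi\theta\ge\|\theta\|_2/2$. Fix a surjection from $\{0,1\}^{2d}$ onto $\mathcal V$. Assign distinct \emph{keys} in $\{0,1\}^{2d+L}$ to the \emph{patterns} $e\in\{-1,0,1\}^d$, and choose one further string as the \emph{master key}. An episode is \emph{compliant} if its actions have the following form.
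\begin{enumerate}
\item It spells some $\xi\in\mathcal V$ with idle actions, and runs $\texttt{Sample}(\text{all sources},O)$, with output $\widehat\theta$.
\item It spells a key with idle actions. After the key of $e$ it runs $\texttt{Sample}(\{x:e_x\ne0\},k_0)$. After the master key it runs $\texttt{Sample}(\text{all pairs},k_0)$. The output is $\widehat\theta'$. It then plays $0$ until the end.
\end{enumerate}
This needs at most $CO^8A^3L^2/b^2$ steps, so it fits in the horizon.

Let $\clip_a$ be the projection onto $[-a,a]$, and put
\[F_1=\tfrac14+\clip_{1/8}\big(\ip\xi{\widehat\theta}/(8L)\big),\qquad F_2(e)=\tfrac b2+\clip_{b/4}\big(s\ip e{\widehat\theta'}\big).\]
The \emph{audit} passes if the second routine does not time out and its empirical kernel has $\dev\le\zeta/2$. The reward is
\[F=\begin{cases}
F_1+F_2(e)+3\kappa&\text{if compliant with the key of $e$},\\
\big(\alpha+\frac14+F_2(g)\big)/\gamma&\text{if compliant with the master key, $\xi=0$, and the audit passes},\\
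0&\text{otherwise}.
\end{cases}\]
The assumption on $b$ implies $\gamma\ge1/2$ and $\alpha\le1/8$, so $F\in[0,1]$. In the first case, $1/8\le F_1\le F\le F_1+b$.

\begin{lemma}\label{lem:values}
Consider a compliant policy under a kernel $q$, let $\theta=\theta(q)$, and condition on the history at the start of the relevant routine. If $q$ is near, then
\[\Big|\E F_1-\tfrac14-\tfrac{\ip\xi\theta}{8L}\Big|\le\kappa,\qquad\big|\E F_2(e)-\tfrac b2-s\ip e\theta\big|\le\kappa,\]
where $e=g$ for the master key. The audit passes with probability at least $1-\kappa$ if $\dev(q)\le\zeta/4$, and at most $\kappa$ if $q$ is far.
\end{lemma}
\begin{proof}
Draw the successors to be logged in advance, independently from their rows. The resulting estimates are unbiased, and they equal the outputs unless there is a time-out. For near $q$, a given wait exceeds $2OL$ steps with probability at most $(1-1/(2O))^{2OL}\le e^{-L}$. A time-out therefore has probability at most $Me^{-L}$.

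In the first routine, $\ip\xi{\widehat\theta}$ is a sum of independent terms $\ip{\xi_x}{\phi(o')}/2$. Each has absolute value at most $1/2$. For near $q$, their total variance is at most $\|\xi\|_2^2\le1$. By Lemma~\ref{lem:standard}(ii), $|\ip\xi{\widehat\theta}|\le1+\sqrt{2L}+2L/3\le L$ except with probability $2e^{-L}$. In that case the clip in $F_1$ is inactive.

In the second routine, for any $q$, Hoeffding's inequality puts all empirical entries within $\zeta/(4O)$ of their means except with probability $2Me^{-L}$. This proves both claims about the audit. For near $q$ it also gives $|\ip e{\widehat\theta'}|\le5d\zeta/4\le b/4$, so the clip in $F_2$ is inactive.

The unclipped quantities are bounded by $nO/2\le M$. The exceptional events thus change each mean by at most $3M(M+1)e^{-L}\le\kappa$.
\end{proof}

For a set $S$ of sources, let $g_S$ equal $g$ on the blocks in $S$ and $0$ elsewhere. Let $\pi_{q,S}$ be a compliant policy that maximizes $\E_qF_1$ in part 1 and uses the key of $g_S$ in part 2. We choose its behavior in part 1 as a function of $q$ alone.

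\begin{lemma}\label{lem:valid}
Let $q$ be any kernel and $\theta=\theta(q)$. If $\ip{g-g_S}\theta\le L\|\theta\|_2$, then $J(\pi_{q,S},q)\ge\gamma J^*(q)-\alpha$. Moreover, $v^*\ge\frac14+\frac b2+s\delta d-2\kappa$.
\end{lemma}
\begin{proof}
Noncompliant episodes earn $0$, so $J^*(q)$ is attained by a compliant policy.

Suppose $q$ is far, and let $V_1=\max\E_qF_1$. Taking $\xi=0$ shows that $V_1\ge1/4$. The master key earns at most $\kappa\le b$ in conditional expectation, so $J^*(q)\le V_1+b$. Therefore
\[\gamma J^*(q)-\alpha\le V_1-\tfrac{1-\gamma}4+b-\alpha=V_1\le J(\pi_{q,S},q).\]

Suppose $q$ is near, and let $y=\frac14+\frac b2+s\ip g\theta\ge\frac14+\frac b8$. Condition on the history up to the choice of $\xi$. If $\xi=0$, condition also on the history up to the choice of key. Unless $\xi=0$ and the key is the master key, Lemma~\ref{lem:values} bounds the conditional mean of $F$ by $\frac14+\frac b8+b$. The conditional mean of $\gamma F-\alpha$ is then at most $\frac14+\frac b8\le y$. In the remaining case $\gamma F-\alpha\le\frac14+F_2(g)$, whose mean is at most $y+\kappa$. Hence $\gamma J^*(q)-\alpha\le y+\kappa$. On the other hand, $1/(16L)=sL$, so Lemma~\ref{lem:values} gives
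\[J(\pi_{q,S},q)\ge\tfrac14+sL\|\theta\|_2+\tfrac b2+s\ip{g_S}\theta+\kappa\ge y+\kappa.\]

For the last claim, apply Lemma~\ref{lem:values} under $p$ to the policy that uses $\xi=0$ and the master key.
\end{proof}

\subsection{The planner}
Let $\tau=n^{-1/2}$. A nonempty set $\cG\subseteq\{\pm1\}^d$ is \emph{dense off $S$} if, for every set $I$ of sources disjoint from $S$, each assignment to the blocks in $I$ has frequency at most $(e^\tau2^{-m})^{|I|}$ in $\cG$. The next lemma is the reason for this choice of $\tau$.

\begin{lemma}\label{lem:dense}
If $\cG$ is dense off $S$ and $g'$ is uniform on $\cG$, then for every $\theta$,
\[\P\big(\ip{g'-g'_S}\theta>L\|\theta\|_2\big)\le7ne^{-L/4}\le\frac1{32M^2}.\]
\end{lemma}
\begin{proof}
We may assume $\|\theta\|_2=1$. For $x\notin S$, let $c_x=\sqrt{L/2}\,\|\theta_x\|_2$ and $f_x=\clip_{c_x}\ip{g'_x}{\theta_x}$. By density and Hoeffding's inequality, the clip at $x$ is active with probability at most $2e^\tau e^{-L/4}\le6e^{-L/4}$.

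Write $e^{f_x}=e^{-c_x}+\psi_x$, where $\psi_x\ge0$ depends on block $x$ only. For a uniform block, $f_x$ is symmetric, so $\psi_x$ has mean at most $\cosh c_x-e^{-c_x}=\sinh c_x$. Expand the product over $x\notin S$ and apply density to each nonnegative term:
\[\E e^{\sum_xf_x}\le\prod_x\big(e^{-c_x}+e^\tau\sinh c_x\big)=\prod_x\cosh c_x\,\big(1+(e^\tau-1)\tanh c_x\big)\le\exp\sum_x\Big(\frac{c_x^2}2+2\tau c_x\Big).\]
We have $\sum_xc_x^2\le L/2$ and $\tau\sum_xc_x\le\sqrt{L/2}$. Markov's inequality gives $\P(\sum_xf_x>L)\le e^{L/4+\sqrt{2L}-L}\le e^{-L/4}$.
\end{proof}

The planner keeps a state $(\cG,S)$, where $g\in\cG$ and all members of $\cG$ agree on $S$. Initially $\cG=\{\pm1\}^d$ and $S=\emptyset$. Given $q$, with $\theta=\theta(q)$, it repeats the following \emph{test}.
\begin{enumerate}
\item Let $\cB=\{g'\in\cG:\ip{g'-g'_S}\theta>L\|\theta\|_2\}$. If $g\notin\cB$, replace $\cG$ by $\cG\setminus\cB$, answer $\pi_{q,S}$, and stop.
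\item Otherwise partition $\cB_1=\cB$ into cells. While $\cB_j\ne\emptyset$, take an inclusion-maximal set $I_j$ of sources outside $S$ for which some assignment has frequency at least $(e^\tau2^{-m})^{|I_j|}$ in $\cB_j$. The empty set qualifies, so $I_j$ exists. Cell $j$ consists of the members of $\cB_j$ with that assignment, and $\cB_{j+1}$ is the rest. Replace $\cG$ by the cell containing $g$, and add the corresponding $I_j$ to $S$.
\end{enumerate}
Ties are broken by a fixed rule that does not involve $g$. Step 2 is the partition of \citet{gpw}.

By maximality of $I_j$, the new $\cG$ is dense off the new $S$. The initial state is dense too. Before the next execution of step 2, at most $M$ sets are removed from this dense set. By Lemma~\ref{lem:dense}, each is at most a $1/(32M^2)$ fraction of it. Consequently every test has
\begin{equation}\label{eq:frac}
|\cB|/|\cG|\le1/(16M^2).
\end{equation}
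In particular, step 2 strictly shrinks $\cG$, so the loop terminates. By Lemma~\ref{lem:valid}, every answer is valid. After $M$ calls we let the planner answer with optimal policies.

\subsection{Proof of Theorem~\ref{thm:lower}}
Draw $g$ uniformly. Independently, draw the keys as uniformly random distinct strings. We bound the regret averaged over these draws, which gives an instance with at least that regret. A key is \emph{issued} once it has appeared in an answer. We also regard the key of the zero pattern as issued from the start. Consider two auxiliary experiments.
\begin{itemize}
\item Under $\P_1$, keys that have not been issued are treated as invalid, both in episodes and in evaluations of $F$.
\item Under $\P_0$ the same holds, and in addition every source outside the current $S$ has a uniform row.
\end{itemize}
The real experiment can be coupled to agree with $\P_1$ until an unissued key is used. Under $\P_1$ the unissued keys are uniformly distributed given the past. Each of the at most $K+M$ attempts therefore hits one with probability at most $4^d/(2^{2d+L}-4^d)$. So the two experiments differ with probability at most $2M/(2^L-1)\le\kappa$.

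From now on, $S_{\rm end}$ is the final value of $S$, and $N_{\rm bad}$ is the number of episodes that are not compliant with an issued key.

\paragraph{Step 1: few rows are revealed under $\P_0$.}
Under $\P_0$, transitions, returns, evaluations and answers depend on $g$ only through the planner's states. Given the keys, the learner's view and all states so far, $g$ is therefore uniform on $\cG$. Define
\[\Gamma=e^{\tau|S|}\,\frac{2^{m(n-|S|)}}{|\cG|}\ge e^{\tau|S|},\]
which starts at $1$. In a test, let $f_j=|\cB_j|/|\cG|$. With probability $1-f_1$ the planner answers, and $\Gamma$ is multiplied by $1/(1-f_1)$. With probability $f_j-f_{j+1}$ it moves to cell $j$. That cell has at least $(e^\tau2^{-m})^{|I_j|}|\cB_j|$ members, so $\Gamma$ is multiplied by at most $1/f_j$. By \eqref{eq:frac},
\[\frac{\sqrt{1-f_1}}{1+1/M}+\sum_j\frac{f_j-f_{j+1}}{\sqrt{f_j}}\le\frac M{M+1}+2\sqrt{f_1}\le\frac M{M+1}+\frac1{2M}\le1.\]
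Hence $\sqrt\Gamma\,(1+1/M)^{-(\text{number of answers})}$ is a nonnegative supermartingale. There are at most $M$ answers, so
\[\E_0\,e^{\tau|S_{\rm end}|/2}\le e.\]

\paragraph{Step 2: change of measure.}
The experiments $\P_1$ and $\P_0$ differ only in transitions from sources outside the current $S$. Each such transition contributes at most $\delta^2$ to the relative entropy, since $\KL\le\chi^2$. An issued key belongs to a pattern $g_{S'}$ with $S'\subseteq S$. An episode that is compliant with such a key makes these transitions only in part 1, and so makes at most $nO$ of them. The chain rule gives
\[\KL(\P_1\|\P_0)\le\delta^2\big(KnO+H\,\E_1N_{\rm bad}\big)=\frac{\sqrt n}{10}+\delta^2H\,\E_1N_{\rm bad}.\]
By Step 1 and Lemma~\ref{lem:standard}(iv), $\tau\E_1|S_{\rm end}|/2\le\KL(\P_1\|\P_0)+1$. As $n\ge100$,
\begin{equation}\label{eq:revealed}
\frac{\E_1|S_{\rm end}|}n\le0.4+\frac{2\delta^2H}{\sqrt n}\,\E_1N_{\rm bad}.
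\end{equation}

\paragraph{Step 3: the regret.}
Let $\Delta=s\delta d$, and consider one episode under $\P_1$, conditioned on the past and on $g$. Couple the learner's policy with a repaired policy that agrees with it until it first departs from the required form. The repaired policy then completes the episode compliantly with an issued key. Its return $\widetilde r$ is at least $1/8$. The actual return equals $\widetilde r$ if there is no departure, and $0$ otherwise. By Lemma~\ref{lem:values} and $d\ge400L^2$,
\[\E\widetilde r\le\frac14+\frac{\delta\sqrt d}{8L}+\frac b2+s\delta m|S|+5\kappa\le\frac14+\frac b2+\Delta\Big(0.1+\frac{|S|}n\Big)+5\kappa.\]
Combine this with the bound on $v^*$ in Lemma~\ref{lem:valid}, and lose $K\kappa$ in returning to the real experiment. Using \eqref{eq:revealed},
\begin{align*}
\E\,\Regret(K)&\ge K\Delta\Big(0.9-\frac{\E_1|S_{\rm end}|}n\Big)+\frac{\E_1N_{\rm bad}}8-8K\kappa\\
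&\ge\frac{K\Delta}2+\Big(\frac18-\frac{2K\Delta\delta^2H}{\sqrt n}\Big)\E_1N_{\rm bad}-\frac8{M^2}.
\end{align*}
The coefficient of $\E_1N_{\rm bad}$ is nonnegative, because $2K\Delta\delta^2H/\sqrt n=s\delta Hm/(5O)$ and $\delta H\le1$. Finally, $n\ge OA/3$ and $m\ge O/3$ give
\[K\Delta=\frac{n^{3/4}m}{16L^2}\sqrt{\frac K{10\,O}}\ge\frac{O^{5/4}A^{3/4}\sqrt K}{C\ln^2M}.\]
Since $M$ is large, $8/M^2\le K\Delta/4$. This proves the theorem.\qed

\section{Technical Lemmas}
\begin{lemma}\label{lem:mart}
Let $Y_1,Y_2,\ldots\in[0,1]$ be adapted, with conditional means $y_i$. Each of the following holds for all $j$ simultaneously with probability at least $1-e^{-\iota}$:
\[\sum_{i\le j}Y_i\le2\sum_{i\le j}y_i+\iota,\qquad\qquad\sum_{i\le j}y_i\le2\sum_{i\le j}Y_i+2\iota.\]
\end{lemma}
\begin{proof}
On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. So $\exp\sum_{i\le j}(Y_i-2y_i)$ and $\exp\sum_{i\le j}(y_i/2-Y_i)$ are supermartingales. Apply Ville's inequality.
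\end{proof}

\begin{lemma}[Standard inequalities]\label{lem:standard}\leavevmode
\begin{itemize}
\item[(i)] \citep[Theorem 11.2.1]{cover} If $\widehat P$ is the empirical law of $n$ independent samples from a law $P$ on $O$ points, then $\P(\KL(\widehat P\|P)>z)\le(n+1)^Oe^{-nz}$. The same bound holds for $\hel^2$, since $\hel^2\le\KL$.
\item[(ii)] (Bernstein; see \citealp{blm}) Let $Z$ be a sum of independent centered variables bounded by $a$ in absolute value, with total variance $s^2$. Then $\P(|Z|>s\sqrt{2\lambda}+2a\lambda/3)\le2e^{-\lambda}$ for all $\lambda>0$.
\item[(iii)] (Berry--Esseen; see \citealp{shevtsova}) For such $Z$ with $s>0$, the distribution function of $Z/s$ differs from the standard normal one by at most $a/s$.
\item[(iv)] (Donsker--Varadhan; see \citealp{blm}) For bounded $f$, $\E_Pf\le\KL(P\|Q)+\ln\E_Qe^f$.
\end{itemize}
\end{lemma}

\end{document}
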